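Claude

*Autonomous unpublished manuscript*

# Error Accumulation in Approximate Multiagent Value and Policy Iteration

**Abstract**

We study Bertsekas's agent-by-agent value and policy iteration algorithms when every cost evaluation has an error of at most $\delta$. With all-agents-at-once minimization, the effect of such errors remains of order $\delta$. We show that with agent-by-agent minimization the errors can accumulate, and we find the exact rate for two agents. If each agent has $s$ choices and the discount factor is $\alpha$, the worst-case increase in policy cost over $k$ iterations is of order $\delta$, $\delta\log k$, or $\delta k^{\log(\alpha s)/\log s}$, according to whether $\alpha s<1$, $\alpha s=1$, or $\alpha s>1$. The constants depend on $\alpha$ and $s$. For two agents, the same law with the number of states $n$ in place of $k$ governs the long-run average distance from agent-by-agent optimality, and when $\alpha s>1$ the largest recurring distance can be exponential in $n$. These lower bounds use adversarial errors. They hold for deterministic problems whose only agent-by-agent optimal policy is optimal, with the algorithm started at that policy. Exponential amplification also occurs with independent zero-mean errors when $\alpha\lfloor (s-1)/2\rfloor>1$. For $m$ agents, accumulation sets in at discount factor $s^{1-m}$, up to an absolute constant factor.

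## 1. APPROXIMATE MULTIAGENT PROBLEM FORMULATION

We consider dynamic programming (DP) problems with controls $u=(u_1,\ldots,u_m)$, where component $u_\ell$ belongs to agent $\ell$. The multiagent value iteration (VI) algorithm of [Ber20a] and the multiagent policy iteration (PI) algorithm of [Ber20b] minimize over one component at a time. Under the conditions of those papers, costs decrease monotonically and an agent-by-agent optimal policy is reached. The approximate versions needed in reinforcement learning are left for further investigation in the concluding section of [Ber20a]. This paper determines how much of the exact theory extends to them.

For ordinary approximate VI and PI, evaluation errors of size $\delta$ lead to the bound
$$\limsup_{k\to\infty}\|J_{\mu^k}-J^*\|\le \frac{2\alpha\delta}{(1-\alpha)^2},$$
whatever the numbers of states and controls; see [BeT96], Chapter 6, and [Ber18], Chapter 2. One might expect a similar multiagent bound, with optimality weakened to agent-by-agent optimality. We will see that no such bound exists, even for two agents with two choices each, once $\alpha\ge 1/2$.

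*The Contractive DP Model*

There is a set $X$ of $n$ states, a finite nonempty constraint set $U(x)$ for each $x\in X$, and a real-valued mapping $H(x,u,J)$, where $J$ ranges over the real functions on $X$. We write $\|\cdot\|$ for the sup-norm. Inequalities between functions are pointwise.

> **Assumption 1.1: (Monotone Contraction)** There is an $\alpha\in(0,1)$ such that for all $x\in X$, $u\in U(x)$, functions $J,J'$, and scalars $c\ge0$,
> $$J\le J'+c\quad\Longrightarrow\quad H(x,u,J)\le H(x,u,J')+\alpha c.$$

This assumption is in force throughout. The weighted sup-norm model of [Ber20a] reduces to it when costs are divided by the weights. All our examples are deterministic $\alpha$-discounted problems, where $H(x,u,J)=g(x,u)+\alpha J\big(y(x,u)\big)$ for a one-stage cost $g(x,u)$ and a next state $y(x,u)$. We call $H(x,u,J)$ the Q-factor of $u$.

For a policy $\mu$, let $(T_\mu J)(x)=H(x,\mu(x),J)$, let $J_\mu$ be the fixed point of $T_\mu$, and let $J^*=\min_\mu J_\mu$. Repeated application of $T_\mu$ shows that for $c\ge0$,
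$$T_\mu J\le J+c\quad\Longrightarrow\quad J_\mu\le J+\frac{c}{1-\alpha}.\tag{1.1}$$

The *line of agent $\ell$ through $u$*, denoted $\Lambda_\ell(x,u)$, consists of the controls in $U(x)$ that agree with $u$ outside component $\ell$. The lines of each agent partition $U(x)$. We define
$$(T_{\ell,\mu}J)(x)=\min_{u\in\Lambda_\ell(x,\mu(x))}H(x,u,J),\qquad G(\mu)=\max_{\ell}\|J_\mu-T_{\ell,\mu}J_\mu\|.$$
A policy is agent-by-agent optimal in the sense of [Ber20a] exactly when $G(\mu)=0$. We call $G(\mu)$ the *gap* of $\mu$, and use it to measure the distance from agent-by-agent optimality.

*Approximate VI and PI Algorithms*

Iteration $k$ consists of the steps $t=km,\ldots,km+m-1$, performed by agents $1,\ldots,m$ in that order. At step $t$, the acting agent $\ell$ uses a function $J_t$ to update the current policy $\pi_t$:
$$\pi_{t+1}(x)\in\mathop{\arg\min}_{u\in\Lambda_\ell(x,\pi_t(x))}H(x,u,J_t),\qquad x\in X.\tag{1.2}$$
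We write $\mu^k=\pi_{km}$. The two algorithms differ in how they produce $J_t$.

(a) In *approximate multiagent VI*, $\|J_0-J_{\mu^0}\|\le\delta$, and $J_{t+1}=T_{\pi_{t+1}}J_t+e_t$ with $\|e_t\|\le\delta$.

(b) In *approximate multiagent PI*, $J_t=J_{\mu^k}+e_k$ at all steps of iteration $k$, with $\|e_k\|\le\delta$.

A *run* is a sequence generated by one of these algorithms. All our results hold for both. Optimistic PI with $q$ evaluation updates after each pass through the agents is the case of VI with $q$ additional agents, each having one choice. It is therefore covered by Sections 2 and 3.

*The Accumulation Law*

For an integer $N\ge2$, let
$$\beta_N=\frac{\log(1/\alpha)}{\log N},\qquad Z_N(k)=\sum_{j=1}^k j^{-\beta_N}.$$
Since the terms decrease, $Z_N(qk)\le qZ_N(k)$ for positive integers $q$. For two agents with $s\ge2$ choices each, we will show that $Z_s$ takes the place of the geometric series in the classical error analysis. The table gives the resulting worst-case orders, where $\theta=\log(\alpha s)/\log s$ and the constants depend only on $\alpha$ and $s$.

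| Quantity | $\alpha s<1$ | $\alpha s=1$ | $\alpha s>1$ |
|---|---|---|---|
| $\max_x\big(J_{\mu^k}(x)-J_{\mu^0}(x)\big)$, any number of states | $\Theta(\delta)$ | $\Theta(\delta\log k)$ | $\Theta(\delta k^\theta)$ |
| $\liminf_k G(\mu^k)$ and long-run average gap, $n$ states | $\Theta(\delta)$ | $\Theta(\delta\log n)$ | $\Theta(\delta n^\theta)$ |
| $\limsup_k G(\mu^k)$, $n$ states | $\Theta(\delta)$ | $\Omega(\delta n)$ | $\delta\,2^{\Theta(n)}$ |

The closest earlier result that we know is Theorem 2 of Mandal, Lakshminarayanan, and Bhatnagar [MLB23]. For multiagent PI with evaluation by approximate linear programming, it gives $J_{\mu^{k+1}}\le J_{\mu^k}+\delta/(1-\alpha)$, and hence a bound linear in $k$. We obtain a sublinear bound for any number of agents, and show that it is attained for two.

The idea that small perturbations can drive best-response dynamics far uphill was developed for static potential games by Balcan, Blum, and Mansour [BBM13]. There the deterioration grows with the number of players. Here the numbers of agents and choices are fixed, and the deterioration builds up from state to state against the discounting.

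## 2. AN UPPER BOUND ON THE ACCUMULATED ERROR

To treat the two algorithms together, we set
$$V^k=J_{km}\ \text{ for VI},\qquad V^k=J_{\mu^k}\ \text{ for PI},\qquad \eta=\frac{3m\delta}{1-\alpha}.$$
The first proposition is a perturbed form of the monotone decrease inequality of [Ber20a].

> **Proposition 2.1: (One-Iteration Inequalities)** Every run satisfies
> $$V^{k+1}-\eta\le T_{1,\mu^k}V^k\le T_{\mu^k}V^k\le V^k+\eta,\qquad k\ge0.\tag{2.1}$$
> For VI we also have $J_{t+1}\le J_t+\eta/m$ for all $t$.

**Proof:** The middle inequality holds by definition.

For VI, let $r_t$ be the least nonnegative scalar with $T_{\pi_t}J_t\le J_t+r_t$. Then $r_0\le2\delta$. Since $T_{\pi_{t+1}}J_t\le T_{\pi_t}J_t$, we have $J_{t+1}\le J_t+r_t+\delta$, and therefore
$$T_{\pi_{t+1}}J_{t+1}\le T_{\pi_{t+1}}J_t+\alpha(r_t+\delta)\le J_{t+1}+\alpha r_t+2\delta.$$
By induction, $r_t\le2\delta/(1-\alpha)$. This gives the right inequality of Eq. (2.1), and also $J_{t+1}\le J_t+\eta/m$. The left inequality follows from $J_{km+1}\le T_{1,\mu^k}V^k+\delta$ and $m-1$ applications of the latter bound.

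For PI, no step of iteration $k$ increases the selected Q-factor, so $T_{\mu^{k+1}}J_{km}\le T_{1,\mu^k}J_{km}$. Hence
$$T_{\mu^{k+1}}V^k\le T_{1,\mu^k}V^k+2\delta\le V^k+2\delta.$$
Equation (1.1) gives $V^{k+1}\le V^k+2\delta/(1-\alpha)$. Applying $T_{\mu^{k+1}}$, we obtain
$$V^{k+1}\le T_{\mu^{k+1}}V^k+\frac{2\alpha\delta}{1-\alpha}\le T_{1,\mu^k}V^k+\frac{2\delta}{1-\alpha}.$$
The right inequality holds because $T_{\mu^k}V^k=V^k$. **Q.E.D.**

When agent 1 examines the same line twice, the cost increase between the two visits is at most $\alpha$ times an increase at some state, plus a term of order $\delta$. There are only finitely many lines, and this leads to a recursive bound.

> **Proposition 2.2: (Sublinear Accumulation)** Assume that each $U(x)$ contains at most $N$ lines of agent 1, where $N\ge2$. Then every run satisfies
> $$V^q\le V^p+2\eta\alpha^{-2}Z_N(q-p),\qquad 0\le p\le q.\tag{2.2}$$
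> Consequently, for a constant $C$ that depends only on $\alpha$,
> $$J_{\mu^k}\le J_{\mu^0}+Cm\,\delta\,Z_N(k),\qquad k\ge1.\tag{2.3}$$

**Proof:** Consider forests with at most $N$ roots and at most $N$ children per node. Give a node of depth $D$ the weight $\alpha^D$, where roots have depth 0. Let $w(k)$ be the largest total weight of such a forest with $k$ nodes, with $w(0)=0$.

List the nodes in order of nondecreasing depth. If the $j$th node has depth $D$, then $j\le N+\cdots+N^{D+1}\le N^{D+2}$, so $\alpha^D\le\alpha^{-2}j^{-\beta_N}$. Thus $w(k)\le\alpha^{-2}Z_N(k)$.

Let $\rho(p,q)$ be the least nonnegative scalar with $V^q\le V^p+\rho(p,q)$. We show by induction on $q-p$ that
$$\rho(p,q)\le2\eta\,w(q-p).$$
This is clear for $q=p$. Let $q>p$, fix $x$, and write $\Lambda^k=\Lambda_1(x,\mu^k(x))$. Set $p_1=p$. Given $p_j$, let $q_j$ be the last index in $[p_j,q-1]$ with $\Lambda^{q_j}=\Lambda^{p_j}$, and set $p_{j+1}=q_j+1$. Stop at the index $r$ for which $q_r=q-1$. The lines $\Lambda^{p_1},\ldots,\Lambda^{p_r}$ are distinct, so $r\le N$.

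By Eq. (2.1) and Assumption 1.1,
$$\begin{aligned}
V^{q_j+1}(x)&\le\eta+\min_{u\in\Lambda^{p_j}}H(x,u,V^{q_j})\\
&\le\eta+\min_{u\in\Lambda^{p_j}}H(x,u,V^{p_j})+\alpha\rho(p_j,q_j)\\
&\le V^{p_j}(x)+2\eta+\alpha\rho(p_j,q_j).
\end{aligned}$$
Adding over $j$ and using the induction hypothesis, we obtain
$$V^q(x)-V^p(x)\le2\eta\sum_{j=1}^r\big(1+\alpha w(q_j-p_j)\big).$$
For each $j$, place an optimal forest with $q_j-p_j$ nodes below a new root. The result is an admissible forest with $q-p$ nodes whose weight is the sum above. This completes the induction and proves Eq. (2.2).

Equations (1.1) and (2.1) give $J_{\mu^k}\le V^k+\eta/(1-\alpha)$. Since $V^0\le J_{\mu^0}+\delta$ and $Z_N(k)\ge1$, Eq. (2.3) follows. **Q.E.D.**

If each agent has at most $s$ choices at each state, we may take $N=s^{m-1}$. This does not require $U(x)$ to be a Cartesian product.

## 3. A LOWER BOUND ON THE ACCUMULATED ERROR

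We now construct runs in which errors do accumulate. To separate this effect from ties, poor initialization, and spurious agent-by-agent optimal policies, we require the following properties.

> **Definition 3.1: (Benign Example)** Let $U=U_1\times\cdots\times U_m$ be finite. A *benign example over $U$* is a deterministic $\alpha$-discounted problem, in which each constraint set is either $U$ or a single control, together with a run such that:
>
> (a) Different policies have different cost functions.
>
> (b) The initial policy $\mu^0$ is optimal, no other policy is agent-by-agent optimal, and $T_{\mu^0}J_0\le J_0$.
>
> (c) Every minimization (1.2) has a unique solution.

By Prop. 3.1 of [Ber20a], exact multiagent VI converges to the optimal policy in such a problem.

Let $\operatorname{dist}(u,u')$ be the number of components in which $u$ and $u'$ differ, and call two controls *adjacent* if this number is 1. Suppose that $U$ contains a *chordless path*
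$$u^0,u^1,\ldots,u^{2\kappa-2},\qquad\kappa\ge2,\tag{3.1}$$
that is, a sequence of distinct controls in which exactly the consecutive pairs are adjacent. A line then contains at most two path controls, and if it contains two, they are consecutive. The *rank* of $u^r$ is $\lceil r/2\rceil$. For two agents with choices $0,\ldots,s-1$, we obtain $\kappa=s$ from the staircase
$$u^{2j}=(j,j),\qquad u^{2j+1}=(j+1,j).\tag{3.2}$$

The mechanism is as follows. While a state keeps its control, its cost rises with that of its successor, scaled by $\alpha$. When the successor peaks, the state passes through a near tie to a control two moves along the path, whose successor is about to rise. No single agent can now return to the old control, so the old successor is free to fall. Doing this with $\kappa$ successive rises multiplies the total rise by $\alpha\kappa$ and its duration by $\kappa$. Several such levels form a base-$\kappa$ counter. Counters are a familiar device in lower bounds for exact PI (see, e.g., [Fea10]); ours runs in the direction of increasing cost.

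*The Counter Problem*

Fix $L\ge3$. Let $d=2\kappa$, $P_i=d\kappa^i$, $a_0=0$, and
$$b_i=\alpha a_{i-1}+1,\qquad a_i=(\kappa-1)b_i+\alpha a_{i-1}=\kappa b_i-1,\qquad i=1,\ldots,L.$$
Then
$$a_L=(\kappa-1)\sum_{h=0}^{L-1}(\alpha\kappa)^h\ge Z_\kappa(\kappa^L-1),\tag{3.3}$$
where the inequality holds because $j^{-\beta_\kappa}\le\alpha^h$ for $\kappa^h\le j<\kappa^{h+1}$.

The problem has a cost-free absorbing state $o$ with a single control. Its other states are the pairs $(i,\phi)$, where $i\in\{1,\ldots,L\}$ is the *level* and $\phi$ is an integer modulo $2P_i$. We read $(0,\phi)$ as $o$. At $(i,\phi)$ the constraint set is $U$, and:

(a) A path control of rank $j$ costs $jb_i$ and leads to $(i-1,\phi+jP_{i-1})$.

(b) Any other control $u$ costs $a_L+\operatorname{dist}(u,u^0)$ and leads to $o$.

*A Schedule with Inexact Minimization*

We first prescribe the policies $\pi_t$ directly, starting from $\pi_0\equiv u^0$. The functions $J_t$ are generated from them by the VI or PI rule with no errors and with $J_0=0$.

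At step $t$, the *clock of level $i$* reads
$$\Big\lfloor\frac{t+L-i}{m}\Big\rfloor-L\quad\text{for VI},\qquad \Big\lfloor\frac tm\Big\rfloor-L\quad\text{for PI}.$$
The shift for VI compensates for the one step that a value takes to move up a level. All clocks are negative during iteration 0, and the clock of level $L$ reads $k-L$ during iteration $k$. Each nonnegative reading lasts $m$ steps, one for each agent.

An integer $p\ge0$ with $p\equiv\phi\pmod{2P_i}$ is called a *start* of $(i,\phi)$. The state is *active* when its clock lies in $[p,p+P_i)$ for some start $p$, and *idle* otherwise. The schedule is:

(a) An idle state at $u^r$ moves to $u^{r-1}$ if $r\ge1$ and that control is on the acting agent's line. Otherwise it keeps its control.

(b) An active state keeps its control except in the clock windows
$$[\,p+jP_{i-1}-d,\ p+jP_{i-1}),\qquad j=1,\ldots,\kappa-1.$$
In the $j$th window it moves from $u^{2j-2}$ to $u^{2j-1}$ and then to $u^{2j}$, making each move at the first step of the appropriate agent.

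At least one pending move is made per clock reading. Hence each window is long enough for its two moves, and a full descent takes at most $d$ readings. Since $P_i\ge2d$ and $P_{i-1}\ge d$, for every start $p$ the state holds the control $u^0$ throughout the clock interval $[p-d,p)$, and the control $u^{2\kappa-2}$ throughout $[p+P_i-d,p+P_i)$.

> **Proposition 3.1: (Near Minimization)** At every step and every state, the scheduled control attains the minimum in Eq. (1.2) to within 1. Moreover,
> $$\|J_{\mu^k}\|\ge a_L/2,\qquad k\ge L+P_L.\tag{3.4}$$

**Proof:** Only path controls are used, so induction on the level gives
$$0\le J_t(i,\phi)\le a_i,\qquad 0\le J_{\pi_t}(i,\phi)\le a_i.\tag{3.5}$$
We claim that if $i<L$ and $p$ is a start of $(i,\phi)$, then
$$J_t(i,\phi)=\begin{cases}0&\text{if the clock of level }i+1\text{ at step }t\text{ is in }[p-d,p),\\ a_i&\text{if it is in }[p+P_i-d,p+P_i).\end{cases}\tag{3.6}$$
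This is trivial for $i=0$. It also holds for $t=0$, since $J_0=0$ and the clocks are negative.

For VI with $i,t\ge1$, the clock of level $i$ at step $t-1$ equals that of level $i+1$ at step $t$. In the first case of Eq. (3.6), step $t-1$ selects $u^0$. This control costs 0 and leads to $(i-1,\phi)$, which also has the start $p$, so $J_t(i,\phi)=0$ by induction. In the second case, step $t-1$ selects $u^{2\kappa-2}$. Its successor has the start $p'=p+(\kappa-1)P_{i-1}$, and $p'+P_{i-1}=p+P_i$. By induction, $J_t(i,\phi)=(\kappa-1)b_i+\alpha a_{i-1}=a_i$. For PI all clocks agree, and the same induction applies to the equation $J_{\mu^k}=T_{\mu^k}J_{\mu^k}$. This proves Eq. (3.6).

Now consider a state of level $i$. By Eq. (3.5), the path controls of rank $j$ have a common Q-factor in the interval $[jb_i,(j+1)b_i-1]$. Thus the Q-factors are nondecreasing along the path, and are smaller than those of all other controls. It follows that every idle step is an exact minimization. So is keeping a control $u^{2j}$, since its predecessor on the path, if any, has the same rank.

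It remains to consider the $j$th window of an active period with start $p$. The successors for ranks $j-1$ and $j$ have the starts $p+(j-1)P_{i-1}$ and $p+jP_{i-1}$. By Eq. (3.6), their values during the window are $a_{i-1}$ and 0. The Q-factors of ranks $j-1$ and $j$ are therefore $jb_i-1$ and $jb_i$. The selected control has one of these two ranks, and no line examined during the window contains a path control of rank below $j-1$. Hence the minimum is attained to within 1.

Finally, let $k\ge L+P_L$ and $p=k-L-P_L$. The state $(L,p)$ completes an active period just before iteration $k$, so $\mu^k(L,p)=u^{2\kappa-2}$. Its cost is at least $(\kappa-1)b_L\ge a_L/2$. **Q.E.D.**

*Exact Minimization with Inexact Evaluation*

We next convert the schedule into a run. Each control receives a private copy of its successor, so that an evaluation error at that copy can favor or penalize it.

> **Proposition 3.2: (Realization of the Schedule)** Let $\delta>0$ and $\epsilon=\alpha\delta/(4m)$. Consider the counter problem, or its restriction to a set of states closed under transitions. Let $\bar n$ be the number of its states other than $o$, and let $\{\mu^k\}$ be the scheduled policies. There is a benign example over $U$, with $(|U|+1)\bar n+1$ states and errors at most $\delta$, whose policies $\hat\mu^k$ satisfy
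> $$\|J_{\hat\mu^k}-J^*\|\ge\frac\epsilon2\|J_{\mu^k}\|,\qquad G(\hat\mu^k)\ge\frac\epsilon2G(\mu^k),\qquad k\ge0.$$

**Proof:** The new problem contains each old state, regarded as a copy of itself. For each $x\ne o$ and $u\in U$, it also contains a state $[x,u]$, regarded as a copy of $y(x,u)$. At any copy of $x\ne o$, control $u$ costs $\epsilon g(x,u)$ and leads to $[x,u]$. Every copy of $o$ has one cost-free control, leading to $o$.

Let $\hat\pi_t$ apply $\pi_t(x)$ at all copies of $x$. Its costs and its gap are $\epsilon$ times those of $\pi_t$. Define $\zeta_k=0$ at the old states, and
$$\zeta_k([x,u])=\frac{\delta}{2m}\operatorname{dist}\big(u,\mu^{k+1}(x)\big)\in[0,\delta/2].$$
For a step $t$ of iteration $k$ and a copy $z$ of $x$, set $\hat J_t(z)=\epsilon J_t(x)+\zeta_k(z)$. If $x\neq o$, the Q-factor of $u$ at $z$ is then
$$\epsilon\Big(H(x,u,J_t)+2\operatorname{dist}\big(u,\mu^{k+1}(x)\big)\Big).$$
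An agent acts once per iteration. So on the line examined at step $t$, the control $\pi_{t+1}(x)$ is the only one that agrees with $\mu^{k+1}(x)$ in the acting agent's component. The distance term favors it by $2\epsilon$ over every other control on the line. By Prop. 3.1, it is the unique minimizer, with a margin of at least $\epsilon$.

For PI, the evaluation error is $\zeta_k$. For VI, the initial error is $\zeta_0$, and each later error is a difference of two numbers in $[0,\delta/2]$. We thus have a run with errors at most $\delta/2$. Since $\mu^1=\mu^0$, we also have $T_{\hat\mu^0}\hat J_0=0\le\hat J_0$.

Now perturb the one-stage costs, leaving at zero those of $u^0$ and of the copies of $o$, and keeping the functions $\hat J_t$ unchanged. Choose the perturbation so that costs increase strictly along the path. Such perturbations form an open set containing arbitrarily small ones.

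If two policies differ at a state $z$, the difference of their costs at $z$ is a nonconstant affine function of the perturbation, because $z$ is never revisited. Avoiding finitely many hyperplanes therefore ensures property (a) of Definition 3.1. If the perturbation is small enough, all minimizers remain unique and unchanged, and all errors remain at most $\delta$. The two stated inequalities also hold, since there are finitely many policies.

Finally, let $\mu$ be agent-by-agent optimal, and assume that $J_\mu=0$ at all copies of states below level $i$. At a copy of a state of level $i$, the Q-factors under $J_\mu$ equal the one-stage costs. Every control other than $u^0$ has a strictly cheaper adjacent control: its predecessor if it lies on the path, and any adjacent control closer to $u^0$ otherwise. Thus $\mu$ selects $u^0$, and $J_\mu=0$ at level $i$. By induction, $\mu=\hat\mu^0$. An optimal policy exists and is agent-by-agent optimal, so property (b) follows. **Q.E.D.**

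> **Proposition 3.3: (Lower Bound)** Let $U$ be a finite Cartesian product containing a chordless path (3.1). There are $c>0$ and $k_0$, depending only on $\alpha$ and $U$, with the following property. For every $\delta>0$ and $k\ge k_0$, and for each of the two algorithms, some benign example over $U$ satisfies
> $$\max_x\big(J_{\mu^j}(x)-J_{\mu^0}(x)\big)\ge c\,\delta\,Z_\kappa(k),\qquad\text{for all }j\ge k.$$

**Proof:** Let $k_0=3+P_3$, and take the largest $L$ with $L+P_L\le k$. Then $k\le q(\kappa^L-1)$ for an integer $q$ depending only on $\kappa$, so Eq. (3.3) gives $a_L\ge Z_\kappa(k)/q$. Apply Prop. 3.2 and Eq. (3.4), and recall that $J_{\mu^0}=J^*$ in a benign example. **Q.E.D.**

For two agents we have $\kappa=N=s$. Propositions 2.2 and 3.3 then match for every $\alpha$, which proves the first row of the table.

*More than Two Agents*

Wojciechowski [Woj05] proved that there is an absolute constant $c_0>0$ such that, for all $s,m\ge2$, the set $\{0,\ldots,s-1\}^m$ with our adjacency relation contains a chordless cycle of length at least $c_0s^{m-1}$. Deleting one vertex or two consecutive ones leaves a chordless path with an odd number of controls. Since $\kappa=2$ is always available, we obtain a path (3.1) with
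$$\kappa\ge\max\Big\{2,\frac{c_0s^{m-1}-1}{2}\Big\}\ge\frac{c_0}{3}s^{m-1}.$$
Consequently, the worst-case cost increase is bounded in $k$ when $\alpha s^{m-1}<1$, and unbounded when $\alpha s^{m-1}\ge3/c_0$.

For fixed $\alpha$ and large $s^{m-1}$, the exponents of $k$ in our upper and lower bounds are both
$$1-\frac{\log(1/\alpha)}{(m-1)\log s+O(1)}.$$
Thus with many agents, the exponent approaches that of undiscounted addition of the errors.

## 4. DISTANCE FROM AGENT-BY-AGENT OPTIMALITY

A run whose cost has increased might still produce policies that are nearly agent-by-agent optimal. We now show that this too can fail, and at the same threshold. Throughout this section $m=2$.

> **Proposition 4.1: (Upper Bounds on the Gap)** Let each of two agents have at most $s\ge2$ choices at each of $n$ states. There is a constant $C$, depending only on $\alpha$, such that every run satisfies:
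>
> (a) $\displaystyle\limsup_{K\to\infty}\frac1K\sum_{k=1}^KG(\mu^k)\le C\delta Z_s(n)$.
>
> (b) $\displaystyle\limsup_{k\to\infty}G(\mu^k)\le C\delta Z_s(\infty)<\infty$, provided $\alpha s<1$.
>
> (c) $\displaystyle\limsup_{k\to\infty}G(\mu^k)\le C\delta n^2s^n$.

**Proof:** The sequence $\{V^k\}$ is bounded, by the contraction property and the finiteness of the set of policies. Let $\Delta_k=\|V^{k+1}-V^k\|$, and for $k\ge1$ let $E_k=\Delta_{k-1}+\Delta_k+\eta$. We first bound the gap in terms of $E_k$.

By Eq. (2.1), both $T_{1,\mu^k}V^k$ and $T_{\mu^k}V^k$ are within $\Delta_k+\eta$ of $V^k$. In particular, $\|V^k-J_{\mu^k}\|\le E_k/(1-\alpha)$.

The last step of iteration $k-1$ gives $T_{2,\mu^k}J_{2k-1}=T_{\mu^k}J_{2k-1}$. We also have $\|J_{2k-1}-V^k\|\le E_k$. For PI this follows from $\|J_{2k-1}-V^{k-1}\|\le\delta$, and for VI from $V^k-\eta\le J_{2k-1}\le V^{k-1}+\eta$.

Hence $\|T_{\ell,\mu^k}V^k-T_{\mu^k}V^k\|\le2E_k$ for $\ell=1,2$. Replacing $V^k$ with $J_{\mu^k}$, we obtain
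$$G(\mu^k)\le\frac{4E_k}{1-\alpha}.$$
It therefore suffices to prove the three bounds for $\Delta_k$ in place of $G(\mu^k)$.

(a) Choose a state $x_k$ at which the norm $\Delta_k$ is attained. Since $V^{k+1}\le V^k+2\eta$, we have
$$V^{k+1}(x_k)-V^k(x_k)\le4\eta-\Delta_k,$$
whatever the sign of the left side.

For each state $x$, remove from $[0,K]$ the transitions $k\to k+1$ with $x_k=x$. Over all states, this leaves $K+n$ intervals of total length at most $nK$. By Eq. (2.2), the increase over an interval of length $l$ is at most $2\eta\alpha^{-2}(1+l/n)Z_s(n)$. Adding all the changes, we obtain
$$\sum_x\big(V^K(x)-V^0(x)\big)\le2\eta\alpha^{-2}(2K+n)Z_s(n)+4\eta K-\sum_{k=0}^{K-1}\Delta_k.$$
The left side is bounded, so the result follows on dividing by $K$.

(b) By Eq. (2.2), the upper and lower limits of $V^k(x)$ differ by at most $2\eta\alpha^{-2}Z_s(\infty)$ for each $x$. This quantity also bounds $\limsup_k\Delta_k$.

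(c) Let $\sigma_k=\sum_xV^k(x)$. From $V^{k+1}\le V^k+2\eta$ we get
$$\Delta_k\le\max\{0,\sigma_k-\sigma_{k+1}\}+2n\eta.\tag{4.1}$$
If $\sigma_{k+1}>\sigma_k$, then $\Delta_k\le2n\eta$, and Eq. (2.1) shows that $V^k$ is within $3n\eta/(1-\alpha)$ of the fixed point of $T_{1,\mu^k}$. There are at most $s^n$ distinct mappings $T_{1,\mu}$. Hence every upward move $[\sigma_k,\sigma_{k+1}]$ lies in one of at most $s^n$ fixed intervals, each of length at most $8n^2\eta/(1-\alpha)$.

Every number strictly between $\liminf_k\sigma_k$ and $\limsup_k\sigma_k$ is crossed by an upward move. These limits therefore differ by at most $8n^2s^n\eta/(1-\alpha)$, and Eq. (4.1) completes the proof. **Q.E.D.**

The counting in part (c) is akin to an argument of Candogan, Ozdaglar, and Parrilo [COP13], whose equilibrium error for near-potential games is proportional to the number of strategy profiles. The next proposition shows that part (a) is sharp even for the best recurring policy, and that exponential dependence on $n$ in part (c) is necessary when $\alpha s>1$.

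> **Proposition 4.2: (Lower Bounds on the Gap)** Let $U=\{0,\ldots,s-1\}^2$ with $s\ge2$. There are $c>0$ and $n_0$, depending only on $\alpha$ and $s$, such that for all $\delta>0$ and $n\ge n_0$, and for each of the two algorithms:
>
> (a) Some benign example over $U$ with at most $n$ states satisfies $G(\mu^k)\ge c\delta Z_s(n)$ for all sufficiently large $k$.
>
> (b) Some benign example over $U$ with at most $n$ states satisfies, for infinitely many $k$,
> $$G(\mu^k)\ge c\delta\sum_{h=0}^{L-1}(\alpha s)^h,\qquad\text{where }L=\Big\lfloor\frac{n-1}{2s^2+2}\Big\rfloor.$$

**Proof:** Consider the counter problem for the staircase (3.2), with $\kappa=s$, and its schedule. Let $p\ge0$, $x=(L,p)$, and $k=L+P_L+p+1$.

Iteration $k-1$ is the first idle iteration of $x$ after the active period with start $p$. During it, agent 1 keeps the control $u^{2s-2}$, and agent 2 moves to $u^{2s-3}$. Thus $\mu^k(x)$ has rank $s-1$, and $J_{\mu^k}(x)\ge(s-1)b_L$.

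The adjacent control $u^{2s-4}$ has rank $s-2$ and leads to $x'=(L-1,p+(s-2)P_{L-1})$. This state has the start $p+P_L$, and at the last step of iteration $k-1$ its clock reads $p+P_L$ or $p+P_L+1$. Its first window begins $P_{L-2}-d\ge4$ readings after that start, so $\mu^k(x')=u^0$. By Eq. (3.5), $J_{\mu^k}(x')\le\alpha a_{L-2}\le a_{L-1}/s$. Therefore
$$G(\mu^k)\ge b_L-\frac{\alpha a_{L-1}}{s}\ge\frac{b_L}{2}\ge\frac{a_L}{2s}.\tag{4.2}$$

(a) Equation (4.2) holds for every $k>L+P_L$. The counter problem has at most $4P_L$ states other than $o$. Take the largest $L$ with $4(s^2+1)P_L+1\le n$. Then $n\le q(s^L-1)$ for an integer $q$ depending only on $s$. The result follows from Eq. (3.3) and Prop. 3.2.

(b) Keep only $o$ and the $2L$ states $(i,0)$ and $(i,P_i)$. This set is closed under transitions, and Eq. (4.2) holds in the restricted problem whenever $p$ is a multiple of $P_L$. Proposition 3.2 gives an example with $2L(s^2+1)+1\le n$ states, and Eq. (3.3) gives the stated gap. **Q.E.D.**

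This proves the remaining rows of the table. In part (b), the recurring gap is a fixed fraction of the largest one-stage cost. So when $\alpha s>1$ and the one-stage costs are scaled to $[0,1]$, errors of size $2^{-\Omega(n)}$ produce a gap bounded away from zero infinitely often.

## 5. AMPLIFICATION OF RANDOM ERRORS

The errors of Section 3 follow a precise timetable. If the agents have somewhat more choices, no timetable is needed. In the next example, each state can move in only one direction around a cycle of controls, and so turns fluctuations at its successor into larger fluctuations of its own. The principle is that of a ratchet (see [Rei02] for the physical counterpart).

> **Proposition 5.1: (Independent Zero-Mean Errors)** Let $s,n\ge3$, $\delta>0$, $r=\lfloor(s-1)/2\rfloor$, and $0<\lambda<\alpha r$. There is a deterministic $\alpha$-discounted problem, with $n$ states and two agents having at most $s$ choices each, for which the following holds. Start either algorithm at an optimal policy (with $J_0=J^*$ for VI), and let the errors be independent across states and updates and uniform on $[-\delta,\delta]$. Then with probability 1,
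> $$G(\mu^k)\ge\lambda^{n-2}\delta\qquad\text{for infinitely many }k.$$
> The first such $k$ has expected value at most $(4s)^n$.

**Proof:** The states are $0,\ldots,n-1$. States 0 and 1 each have one cost-free control, leading to 0. Let $R=2r+1$ and $A_i=\lambda^{i-1}\delta$. For $i\ge2$, let $h_i=A_i/r$. Since $h_i<\alpha A_{i-1}$, we can choose $\xi_i\in(0,h_i]$ with $h_i+\xi_i<\alpha A_{i-1}$.

At state $i\ge2$, the constraint set is $\{0,\ldots,s-1\}^2$. For $j=0,\ldots,2r$, the control $(j,j)$ costs $(j-r)h_i$, and the control $(j,(j-1)\bmod R)$ costs $(j-r)h_i+\xi_i$. Both lead to state 0 if $j$ is even, and to state $i-1$ if $j$ is odd.

All other controls lead to 0 at a common large cost. As long as they are not used, the functions $J_t$ satisfy a bound independent of that cost. We may therefore choose the cost so that these controls are neither optimal nor ever selected.

Agent 2 always matches the component of agent 1, and so does an optimal policy. Thus $\mu^k(i)=(j,j)$ for some $j$, which we call the *position* of state $i$. In an iteration, the position either stays fixed or advances by 1 modulo $R$.

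Let $Y^k(i)=J_{2k}(i)-J_{2k}(0)$. Call state $i$ *high* if $Y^k(i)\ge A_i$, and *low* if $Y^k(i)\le-A_i$. Comparing the two relevant Q-factors of agent 1, we see that the position $j$ of state $i\ge2$ advances in each of the following cases:

(a) $j$ is even, $j<2r$, and state $i-1$ is low.

(b) $j$ is odd, and state $i-1$ is high.

(c) $j=2r$.

For $k\ge1$, let $e$ be the error added in forming $J_{2k}$. It is independent of $\mu^k$ and of the earlier history. We have $Y^k(1)=e(1)-e(0)$, so state 1 is high with conditional probability $1/8$, and likewise low. If state $i\ge2$ has an even position $j$, then
$$Y^k(i)=(j-r)h_i+e(i)-e(0).$$
So on entering position $2r$ it is high with conditional probability $1/2$, and on entering position 0 it is low with conditional probability $1/2$.

Let $\tau_i$ bound, uniformly over the history, the conditional expected number of iterations until state $i$ is next high, and also until it is next low. We may take $\tau_1=8$. Each advance at state $i$ takes at most $\tau_{i-1}+1$ iterations in expectation. At most $R$ advances bring the state into a prescribed position anew, and at most two such entries are needed on average. Hence we may take
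$$\tau_i=2R(\tau_{i-1}+1)\le4s\,\tau_{i-1}.$$
From any history, state $n-1$ thus enters position $2r$ within an expected number of iterations at most $R(\tau_{n-2}+1)\le(4s)^n$. In particular, it does so infinitely often with probability 1.

At such an iteration, $J_{\mu^k}(n-1)=A_{n-1}$. The adjacent control $(0,2r)$ has Q-factor $-A_{n-1}+\xi_{n-1}\le0$ under $J_{\mu^k}$. Hence $G(\mu^k)\ge A_{n-1}=\lambda^{n-2}\delta$. **Q.E.D.**

When $\alpha r>1$, the amplification is exponential in $n$. For fixed $\alpha$, its base can be taken proportional to $s$, so the base $s$ in Prop. 4.1(c) is correct up to a constant factor, even for independent errors. Since $G(\mu)\le\|J_\mu-J^*\|$, the same runs also lose at least $\lambda^{n-2}\delta$ relative to their initial policy infinitely often.

## 6. CONCLUDING REMARKS

Discounting alone does not control the propagation of errors in agent-by-agent VI and PI. With two agents and $s$ choices each, the controlling quantity is $\alpha s$. Error bounds that are independent of the numbers of states and iterations hold if and only if $\alpha s<1$. With $m$ agents, the range of discount factors for which the cost increase stays bounded shrinks exponentially in $m$.

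These results concern algorithms that accept every apparent improvement. If $\delta$ is known, PI can be protected by letting an agent switch only when its computed Q-factor decreases by more than $2\alpha\delta$. Every switch is then a true improvement, and $J_{\mu^{k+1}}\le J_{\mu^k}$. Our examples show that some safeguard, or additional problem structure, is necessary for a bound of the classical form.

Several questions remain. For three or more agents we have not found the exact accumulation exponent, and our upper bounds on the gap cover only two agents. The exact base of the exponential amplification is open, as is the growth of the largest recurring gap at $\alpha s=1$. Finally, our errors are either adversarial or independent, and it would be useful to know which approximation architectures can generate the same behavior.
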